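# From Covering Dimension to Scattering Dimension: The Best Measure for Random Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search converges at rate $\widetilde{\mathcal O}(T^{-1/d_s})$, where $d_s$ is the scattering dimension of Han, Feng and Wang. This dimension depends on the sampling measure, which the user may choose. We ask how small a single measure can make it for all smooth objectives. For search spaces of integer covering dimension $k$ in $\mathbb R^d$ and objectives of Hölder smoothness $p\in(1,2]$, we prove that the worst-case answer is exactly
$$\gamma=\frac kp+\Big(1-\frac1p\Big)\sum_{j=1}^{d-k-1}2^{-\lceil j/k\rceil}.$$
For $p=2$ we also determine the answer for every real $k$. Smoothness thus divides the dimension by $p$ in codimension at most one, and this gain decays exponentially in $d/k$. The lower bound holds on Lipschitz images of a cube, and for every non-adaptive choice of trial points. We also obtain a sharp intrinsic-dimension form of the Dudley–Bronshtein–Ivanov theorem. For example, the convex hull of a curve of unit length in $\mathbb R^d$, $d\ge3$, is within $\epsilon$ of a polytope with $\mathcal O(\epsilon^{-(1-2^{1-d})})$ vertices, and this order is optimal.

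## 1 Introduction

Random search [4] approaches the problem
$$\max_{x\in\mathcal X}f(x)$$
by drawing $T$ independent points from a probability measure $\nu$ and keeping the best one. Han, Feng and Wang [12] showed that its rate is governed by the *scattering dimension*, the exponent at which the $\nu$-measure of the $\epsilon$-optimal set decays. For $1-\frac1p\|x\|_\infty^p$ under the uniform measure on $[0,1]^d$, they computed $d_s=d/p$. They also pointed out that a metric space need not come with a default measure.

This suggests choosing the measure by its performance: *what is the smallest scattering dimension that one measure on $\mathcal X$ can guarantee for all smooth objectives?*

The value $d/p$ above comes from the flatness of the objective at its maximizer. Under constraints, the gradient at a maximizer need not vanish. A generic linear function on the cube has $d_s=d$ under the uniform measure. Moving mass to the boundary repairs this, and one might guess that every $k$-dimensional space carries a measure guaranteeing $k/p$. The guess is true for $k\ge d-1$ and false in higher codimension, where the answer depends on both $k$ and $d$.

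The contributions of this paper are as follows.

1. On every compact set of covering dimension $k$ in $\mathbb R^d$, we construct a measure under which all objectives of smoothness $p$ have scattering dimension at most an explicit exponent $\gamma(k,d,p)<k$.
2. We show that $\gamma$ is optimal when $k$ is an integer, when $p=2$, and when $k\ge d-1$. For $p=2$ and $k<d-1$, linear objectives are already hard. This determines the worst-case size of convex hull approximations in terms of covering dimension.
3. We show that sampling the maximizers of independent past tasks attains the exponent $\gamma$, whatever the distribution of the tasks.

## 2 Related Works

Rates for random search are usually derived from an assumed power law for the measure of the near-optimal sets, as in [12] and, with noise, in Zhou and Spall [17]. Noonan and Zhigljavsky [14] study how the sampling scheme affects covering in high dimensions. For Lipschitz objectives, the choice of measure reduces to giving every ball enough mass. Mixtures over nets do this with the covering exponent $k$; see Falconer, Fraser and Käenmäki [10]. We use the same mixing step, applied to sets much smaller than nets.

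For linear objectives, a set containing a near-maximizer in every direction is an approximation of the convex hull, often called an $\epsilon$-kernel [1]. Bronshtein and Ivanov [6] showed that $\mathcal O(\epsilon^{-(d-1)/2})$ vertices suffice, and Dudley [9] proved the analogue for facets. Bonnet [5] and Arya, da Fonseca and Mount [2] improved the facet bound for thin bodies. These refinements do not detect the dimension of $\mathcal X$, since the hull of a curve can be fat. Schneider and Wieacker [16] gave lower bounds on the order of approximation through the Hausdorff dimension of a set of extreme points; see also the survey [7]. Brunel [8] studied hulls of random samples from a given distribution. To our knowledge, the best previous upper exponent for general $k$-dimensional sets in $\mathbb R^d$ was $\min\{k,(d-1)/2\}$. Ours is strictly smaller for every $k<d-1$, and it is sharp.

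Our upper bound builds on two known devices. The first is the polarity between primal and dual caps, together with Macbeath-type packing, as used in [2]. The second is the map $(s,u)\mapsto s+\lambda u$ of Minty [13], which for $\lambda=1$ also underlies [6, 9]. The new step is to let each cap select its own $\lambda$, according to its shape, from a fixed list of $d$ scales. The greedy sequences that we count resemble those defining the eluder dimension [15].

**Paper Organization.** Section 3 defines $\gamma$ and states the guarantee for random search. Section 4 gives the matching lower bound. Section 5 constructs the measure. Proofs of the lemmas are in the Appendix.

## 3 Understanding the Sampling Measure via the Scattering Dimension

Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $B$ for the closed unit ball of the space at hand. Let $N(S,r)$ be the least number of closed balls of radius $r$ that cover $S$.

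**Assumption 1.** The set $\mathcal X\subseteq B\subset\mathbb R^d$ is nonempty and compact. For some $A$ and some $k\in(0,d]$, it satisfies $N(\mathcal X,r)\le Ar^{-k}$ for all $r\in(0,1]$.

For $p\in(1,2]$, let $\mathcal F_p$ be the class of differentiable $f:\mathbb R^d\to\mathbb R$ with $\|\nabla f\|\le1$ on $B$ and
$$\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^{p-1}\quad\text{for all }x,y.$$
Put $f^*=\max_{\mathcal X}f$ and $S_f(\epsilon)=\{x\in\mathcal X:f(x)\ge f^*-\epsilon\}$. The letters $c,C$ denote positive constants depending only on $(k,d,p)$.

Since $t^p/p\le(t^2+1)/2$ for $t\ge0$, Taylor's formula gives, for all $f\in\mathcal F_p$ and $r>0$,
$$f(x)-f(x+v)\le-\langle\nabla f(x),v\rangle+\tfrac12r^{p-2}\|v\|^2+\tfrac12r^p.\tag{1}$$

**Definition 1.** For a Borel probability measure $\nu$ on $\mathcal X$, let
$$d_s(f,\nu)=\inf\{s\ge0:\ \exists\kappa>0\text{ such that }\nu(S_f(\epsilon))\ge\kappa\epsilon^s\text{ for all }\epsilon\in(0,1]\}.$$

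**Remark 1.** The definition in [12] imposes a normalized form of this inequality on every ball containing the maximizer. Definition 1 keeps only the ball $\mathcal X$, which is all that the random search theorems of [12] use. It is never larger than the original, so our lower bounds hold for both. Our upper bounds concern Definition 1.

### 3.1 An Important Special Case

When $k=d$, it suffices to sample from a larger ball and project onto $\mathcal X$. This adapts the projection argument of [6, 9], and it does not need convexity.

**Proposition 1.** *Let $\pi$ be a Borel nearest-point map onto a compact set $\mathcal X\subseteq B$. Let $\nu_0$ be the law of $\pi(Y)$, with $Y$ uniform on $2B$. Then $\nu_0(S_f(\epsilon))\ge4^{-d}\epsilon^{d/p}$ for all $p\in(1,2]$, $f\in\mathcal F_p$ and $\epsilon\in(0,1]$.*

*Proof.* Let $x^*$ be a maximizer, $g=\nabla f(x^*)$ and $r=\epsilon^{1/p}$. Take $y=x^*+\frac12r^{2-p}g+z$ with $\|z\|\le r/2$, so that $y\in2B$. Put $v=\pi(y)-x^*$. Expanding $\|y-\pi(y)\|^2\le\|y-x^*\|^2$ gives $\|v\|^2\le r^{2-p}\langle g,v\rangle+r\|v\|$. By (1),
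$$f^*-f(\pi(y))\le r^{p-2}\big(r\|v\|-\tfrac12\|v\|^2\big)+\tfrac12r^p\le r^p.$$
These points $y$ fill a fraction $(r/4)^d$ of $2B$. ∎

### 3.2 The Exponent

**Definition 2.** Write $k=m+\phi$ with $m=\lfloor k\rfloor$. Set $a_j=1$ for $j\le0$, and define $a_j$ for $j\ge1$ by
$$2a_j=(1-\phi)\,a_{j-m}+\phi\,a_{j-m-1}.\tag{2}$$
For $m=0$ this means $a_j=(k/(1+k))^j$. Let $E_n=a_1+\dots+a_n$, with $E_0=0$, and
$$\gamma=\frac kp+\Big(1-\frac1p\Big)\max\{0,\ 2E_{d-1}-k\}.$$

For integer $k$ we have $a_j=2^{-\lceil j/k\rceil}$ for $j\ge1$, and $2E_{d-1}-k=E_{d-1-k}$ if $k\le d-1$. This gives the formula in the abstract.

In the next lemma, part (a) drives the upper bound and part (b) drives the lower bound. Put $\tau_\sigma(b)=\max\{0,\min\{b,\sigma-b\}\}$.

**Lemma 1.** *Let $n\ge1$.*

*(a) For all real $b_1,\dots,b_n$ there is $\sigma\in\{a_0,\dots,a_n\}$ with $\sum_{j=1}^n\tau_\sigma(b_j)\le E_n-k(1-\sigma)$.*

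*(b) For all $\sigma\in[0,1]$, $\ \sum_{j=1}^n\min\{a_j,(2a_j-\sigma)_+\}\le k(1-\sigma)$.*

*(c) If $k\ge n$, then $E_n=n/2$. If $k<n$, then $k/2<E_n<\min\{k,n/2\}$.*

### 3.3 Random Search with the Best Measure

The following theorem is proved in Section 5.

**Theorem 1.** *Under Assumption 1, there is a probability measure $\nu_{\mathcal X}$, depending only on $\mathcal X$ and $p$, such that*
$$\nu_{\mathcal X}(S_f(\epsilon))\ge\frac{c\,\epsilon^\gamma}{A\log^3(e/\epsilon)}\qquad\text{for all }f\in\mathcal F_p,\ \epsilon\in(0,1].$$
*In particular, $d_s(f,\nu_{\mathcal X})\le\gamma$ for all $f\in\mathcal F_p$.*

All $T$ trials miss $S_f(\epsilon)$ with probability at most $\exp(-T\nu_{\mathcal X}(S_f(\epsilon)))$. So random search from $\nu_{\mathcal X}$ has error $\widetilde{\mathcal O}(T^{-1/\gamma})$ with high probability.

Now suppose, as in [12], that the observations carry i.i.d. noise supported on $[a,b]$, with density at least $\kappa_0$ there. For $\epsilon\le\min\{1,b-a\}$, a trial shows a value of at least $f^*+b-2\epsilon$ with probability at least $\kappa_0\epsilon\,\nu_{\mathcal X}(S_f(\epsilon))$. Any point showing such a value is $2\epsilon$-optimal. Hence the point with the largest observed value has error $\widetilde{\mathcal O}(T^{-1/(\gamma+1)})$.

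## 4 Covering Dimension versus Scattering Dimension

### 4.1 A Numeric Example

Take a unit parabolic arc in $\mathbb R^3$ and mark $\epsilon^{-1/2}$ equally spaced points on it. At each mark attach a transversal parabolic arc of size $\epsilon^{1/2}$, carrying $\epsilon^{-1/4}$ marks. This comb has length $\mathcal O(1)$. Yet a linear objective selects the tooth and the position on the tooth independently, so about $\epsilon^{-3/4}$ points are needed to serve all linear objectives. Each further ambient dimension permits another generation of teeth.

The table lists $\gamma$ for $p=2$.

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ |
|---|---|---|---|---|---|
| $k=1$ | $1/2$ | $3/4$ | $7/8$ | $15/16$ | $31/32$ |
| $k=2$ | $1$ | $1$ | $5/4$ | $3/2$ | $13/8$ |
| $k=3$ | – | $3/2$ | $3/2$ | $7/4$ | $2$ |

### 4.2 No Measure Does Better

**Theorem 2.** *Suppose that $k$ is an integer, or $p=2$, or $k\ge d-1$. For every $T\ge1$ there are a set $\mathcal X$ satisfying Assumption 1 with $A\le C$ and a random objective $f\in\mathcal F_p$ with the following properties.*

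1. *For every probability measure $\nu$ on $\mathcal X$, almost surely $d_s(f,\nu)\ge\gamma$.*
2. *If $(X_1,\dots,X_T)\in\mathcal X^T$ is independent of $f$, then $\max_if(X_i)<f^*-cT^{-1/\gamma}$ with probability at least $1/2$.*

*If $k$ is an integer, $\mathcal X$ can be taken to be a Lipschitz image of $[0,1]^k$. If $p=2$ and $k<d-1$, the objective can be taken to be linear.*

In these cases, Theorems 1 and 2 answer our question:
$$\max_{\mathcal X}\ \inf_\nu\ \sup_{f\in\mathcal F_p}d_s(f,\nu)=\gamma.$$
By contrast, on a $C^2$ image of $[0,1]^k$, the construction of Proposition 1 in the parameter space gives $k/p$.

The proof uses a general form of the comb. For $n\ge1$ and $\eta\in(0,1)$, put $R_j=\eta^{1-2a_j}\le1$ and
$$K_\eta=\Big\{\Big(R_1v_1,\dots,R_nv_n,\ \tfrac12\textstyle\sum_jR_jv_j^2\Big):\ v_j\in\eta^{a_j}\mathbb Z\cap[0,1]\Big\}\subset\mathbb R^{n+1}.$$
For $u\in[0,1]^n$, let $\psi_u(x)=\sum_{j\le n}u_jx_j-x_{n+1}$.

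**Lemma 2.** *(a) $N(K_\eta,t)\le Ct^{-k}$ for all $t\in(0,1]$.*

*(b) Let $x\in\operatorname{conv}K_\eta$, and let $u$ be uniform on $[0,1]^n$. Then $\mathbb P\big(\psi_u(x)\ge\max_{K_\eta}\psi_u-\eta\big)\le C\eta^{E_n}$.*

*Proof of Theorem 2.* For a random objective, put $\beta(\epsilon)=\sup_{x\in\mathcal X}\mathbb P(x\in S_f(\epsilon))$. By a union bound, item 2 follows from $\beta(cT^{-1/\gamma})\le1/(2T)$. Item 1 follows if $\beta(\epsilon_L)\le\epsilon_L^{\gamma-o(1)}$ along a sequence $\epsilon_L\to0$. Indeed, $\mathbb E\,\nu(S_f(\epsilon))\le\beta(\epsilon)$, so Fatou's lemma gives $\liminf_L\epsilon_L^{-s}\nu(S_f(\epsilon_L))=0$ almost surely for each $s<\gamma$.

Suppose first that $k\ge d-1$, so that $\gamma=k/p$. Let $\mathcal X$ be a $k$-dimensional cube or a self-similar Cantor set of dimension $k$. Its natural probability measure gives mass at most $Ct^k$ to balls of radius $t$. Draw $\zeta$ from this measure and take $f(x)=-c\|x-\zeta\|^p$. Then $\beta(\epsilon)\le C\epsilon^{k/p}$, as required.

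From now on, $k<d-1$.

**Step 1: one block.** For $\eta\in(0,1)$, define parameters in two cases.

- **Case I** ($p=2$): $k_0=0$ and $r=1$.
- **Case II** ($p<2$ and $k$ an integer): $k_0=k$ and $r=\eta^{1/(p-1)}$.

Put $n=d-1-k_0\ge1$ and $\delta=r\eta$. In both cases $r^{k_0}\eta^{E_n}=\delta^\gamma$, and in Case II, $\delta=r^p$. Let
$$G=r\mathbb Z^{k_0}\cap[0,1]^{k_0},\qquad Y=G\times rK_\eta\subset dB.$$
We have $N(Y,t)\le Ct^{-k}$ for $t\le1$. For $t\le r$ this follows from Lemma 2(a) and $|G|\le Cr^{-k_0}$. For $t>r$, which occurs only in Case II, it holds because $Y$ lies within $dr$ of a unit $k$-cube.

**Step 2: the set.** A subscript $L$ marks the objects built from $\eta_L$. Start from $\rho_1=1/(2d)$. Choose $\eta_1,\rho_2,\eta_2,\dots$ in turn, small enough that
$$\delta_L\le\rho_L^L,\qquad\rho_{L+1}\le c_1\rho_L\delta_L,\qquad\rho_{L+1}^k\prod_{l\le L}|Y_l|\le1.$$
The constant $c_1\le1/2$ is fixed in Step 4. The Minkowski sum $K=\sum_{L\ge1}\rho_LY_L$ is a compact subset of $B$.

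For $\rho_{L+1}<t\le\rho_L$, the set $K$ lies within $2dt$ of a union of $\prod_{l<L}|Y_l|$ translates of $\rho_LY_L$. Therefore
$$N(K,t)\le C(\rho_L/t)^k\prod_{l<L}|Y_l|\le Ct^{-k},$$
and $K$ satisfies Assumption 1 with $A\le C$.

**Step 3: the objective.** Let $\mathcal X$ be any compact set with $K\subseteq\mathcal X\subseteq\operatorname{conv}K$. Write its points as $(z,x)\in\mathbb R^{k_0}\times\mathbb R^{n+1}$. Draw $u\in[0,1]^n$ and $\zeta_L\in G_L$ uniformly and independently, and set $\zeta=\sum_L\rho_L\zeta_L$. For a small constant $c_0$, the function
$$f(z,x)=c_0\big(\psi_u(x)-\|z-\zeta\|^p\big)$$
belongs to $\mathcal F_p$. In Case I it is linear.

Fix $(z,x)\in\mathcal X$ and write $x=\sum_L\rho_Lr_Lx_L$ with $x_L\in\operatorname{conv}K_{\eta_L}$. One point of $K$ maximizes every summand at once and has first component $\zeta$. Hence
$$\frac{f^*-f(z,x)}{c_0}=\|z-\zeta\|^p+\sum_L\rho_Lr_L\Big(\max_{K_{\eta_L}}\psi_u-\psi_u(x_L)\Big),$$
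and all terms on the right are nonnegative.

Put $\epsilon_L=c_0\rho_L^2\delta_L$. If $(z,x)\in S_f(\epsilon_L)$, then $\psi_u(x_L)\ge\max_{K_{\eta_L}}\psi_u-\eta_L$. By Lemma 2(b), this has probability at most $C\eta_L^{E_n}$. In Case II we must also have $\|z-\zeta\|\le\rho_Lr_L$. Given the other $\zeta_l$, this allows at most $3^k$ of the at least $r_L^{-k}$ values of $\zeta_L$. By independence,
$$\beta(\epsilon_L)\le Cr_L^{k_0}\eta_L^{E_n}=C\delta_L^\gamma.$$
Since $\epsilon_L\ge c_0\delta_L^{1+2/L}$, item 1 follows. Choosing $\eta_1$ so that $\delta_1$ is a small constant times $T^{-1/\gamma}$ gives item 2. For non-integer $k$, take $\mathcal X=K$.

**Step 4: Lipschitz parametrization.** Let $k$ be an integer. Each of the first $d-1$ coordinates of $Y$ runs over an arithmetic progression with step at least $\delta$. Among these coordinates, the step of coordinate $j$ is at least the range of each of the coordinates $j+k,j+2k,\dots$. This is clear for the coordinates of $G$. For those of $K_\eta$ it follows from
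$$R_j\eta^{a_j}=R_{j+k}\ge R_{j+2k}\ge\cdots.$$

Define a linear map $\Pi:\mathbb R^d\to\mathbb R^k$ by
$$(\Pi y)_j=\sum_{i\ge0,\ j+ik\le d-1}4^{-i}y_{j+ik}.$$
Let $y,y'\in Y$, and suppose they differ in one of the coordinates entering $(\Pi y)_j$. The first such difference has the largest magnitude, say $\Delta$, so $|(\Pi(y-y'))_j|\ge\frac23 4^{-d}\Delta$. On $Y$, the last coordinate is a $\sqrt d$-Lipschitz function of the others. Thus $\|\Pi(y-y')\|\ge c\|y-y'\|$.

Two points of $K$ whose expansions first differ at level $L$ have difference $\rho_L(y-y')+w$, where $y,y'\in Y_L$, $\|y-y'\|\ge\delta_L$ and $\|w\|\le4dc_1\rho_L\delta_L$. For small $c_1$, the map $\Pi$ is therefore injective on $K$, with a $C$-Lipschitz inverse.

Extend this inverse to a Lipschitz map on a cube of side $C$ containing $\Pi K$, and compose it with the nearest-point projection onto $\operatorname{conv}K$. The image $\mathcal X$ lies between $K$ and $\operatorname{conv}K$, and it satisfies Assumption 1 with $A\le C$. ∎

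## 5 The Greedy Portfolio Algorithm

The measure of Theorem 1 is assembled from finite sets that contain a near-maximizer of every smooth objective. We build them greedily. The construction never evaluates the unknown objective, and we make no claim about its running time.

> **Algorithm 1: Greedy Portfolio**
>
> 1. **Input.** The space $\mathcal X$, the smoothness $p$, and an accuracy $\epsilon\in(0,1]$. Set $P=\emptyset$.
> 2. While some $f\in\mathcal F_p$ has $P\cap S_f(\epsilon)=\emptyset$, pick any such $f$ and add any of its maximizers over $\mathcal X$ to $P$.
> 3. **Output** $P$.

### 5.1 Analysis of the Greedy Portfolio

**Theorem 3.** *Under Assumption 1, whatever choices are made, Algorithm 1 stops after at most $M(\epsilon)$ insertions, where*
$$M(\epsilon)=\begin{cases}CA\,\epsilon^{-\gamma},&k\ne d-1,\\ CA\,\epsilon^{-\gamma}\log(e/\epsilon),&k=d-1.\end{cases}$$

The proof rests on the following count of well-separated affine functions. Put $H=128d^2$.

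**Lemma 3.** *Let $n=d-1$ and $\eta\in(0,1)$. Let $\ell_1,\dots,\ell_M$ be affine functions on $\mathbb R^n$ with gradients $s_1,\dots,s_M$, and let $u_1,\dots,u_M\in[0,1]^n$. Suppose that*
$$\ell_i(u_i)-\ell_j(u_i)\ge-\eta\ \text{ for all }i,j,\qquad\ell_i(u_i)-\ell_j(u_i)>H\eta\ \text{ for }j<i.$$
*Then, with $\lambda_l=\eta^{1-a_l}$,*
$$M\le C\eta^{-E_n}\sum_{l=0}^n\lambda_l^k\,N(\{s_1,\dots,s_M\},\lambda_l).$$

*Proof of Theorem 3.* Consider any finite initial part of a run, with objectives $f_i$ and maximizers $x_i$. Define $r\in(0,1)$ by $\epsilon=(2H+1)r^p$, and put
$$g_i=r^{2-p}\nabla f_i(x_i),\qquad q_{ij}=\tfrac12\|x_j-x_i\|^2-\langle g_i,x_j-x_i\rangle.$$
By (1), $q_{ij}\ge r^{2-p}(f_i(x_i)-f_i(x_j))-r^2/2$. Hence
$$q_{ij}\ge-r^2\ \text{ for all }i,j,\qquad q_{ij}>2Hr^2\ \text{ for }j<i.\tag{3}$$
We split the indices by the size of $g_i$.

**Case I: $\|g_i\|_\infty\le4r$.** If $j<i$ and $\|x_j-x_i\|\le2r$, then $q_{ij}\le(2+8\sqrt d)r^2$, contradicting (3). These points are therefore more than $2r$ apart, and there are at most $Ar^{-k}$ of them.

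**Case II: $\|g_i\|_\infty>4r$.** Let $t$ be the integer power of two with $2t\le\|g_i\|_\infty<4t$. Then $r<t\le r^{2-p}\le1$. As $\theta$ runs over $[1/2,1]$, some coordinate of $x_i+\theta g_i$ sweeps an interval of length at least $t$. So some point $y_i=x_i+\theta_ig_i$, with $\theta_i\in[1/2,1]$, lies on a $(d-1)$-dimensional face $F$ of the cubical grid of side $t$. Assign $i$ to the pair $(t,F)$. Note that $x_i$ is within $4\sqrt d\,t$ of $F$.

Let $\Lambda_i(y)=\langle x_i,y\rangle-\frac12\|x_i\|^2$. Then
$$\Lambda_i(y_i)-\Lambda_j(y_i)=\tfrac12\|x_j-x_i\|^2-\theta_i\langle g_i,x_j-x_i\rangle\ge\theta_iq_{ij}.\tag{4}$$
Fix $(t,F)$. Parametrize $F$ as $y_F+tJu$ with $u\in[0,1]^{d-1}$, where $J$ is a coordinate embedding. For the indices assigned to $(t,F)$, let $u_i$ correspond to $y_i$, and let
$$\ell_i(u)=t^{-2}\Lambda_i(y_F+tJu).$$
By (3) and (4), Lemma 3 applies with $\eta=r^2/t^2$. The gradients are $J^\top x_i/t$; call their set $\Sigma_F$.

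For $\lambda\le1$, take a minimal cover of $\mathcal X$ by balls of radius $t\lambda$. The balls that come within $4\sqrt d\,t$ of $F$ yield a cover of $\Sigma_F$ by balls of radius $\lambda$. Each ball serves at most $C$ faces, so
$$\sum_FN(\Sigma_F,\lambda)\le CA(t\lambda)^{-k}.$$
The scales $\lambda_l$ in Lemma 3 do not depend on $F$. Summing its conclusion over $F$, the number of indices with a given $t$ is at most
$$CA\,(t/r)^{2E_{d-1}}\,t^{-k}=CA\,r^{-k}(t/r)^{2E_{d-1}-k}.$$

Finally, sum over the powers of two $t$ with $1<t/r\le r^{1-p}$. If $2E_{d-1}\ne k$, the sum is geometric and is at most
$$CA\,r^{-k-(p-1)\max\{0,\,2E_{d-1}-k\}}=CA\,r^{-p\gamma}.$$
By Lemma 1(c), $2E_{d-1}=k$ only if $k=d-1$. In that case there are at most $C\log(e/\epsilon)$ equal terms. ∎

*Proof of Theorem 1.* Let $P_j$ be an output of Algorithm 1 at accuracy $2^{-j}$, and set
$$\nu_{\mathcal X}=\sum_{j\ge1}\frac{\operatorname{Unif}(P_j)}{j(j+1)}.$$
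Given $\epsilon$, take the least $j\ge1$ with $2^{-j}\le\epsilon$. Then $P_j$ meets $S_f(\epsilon)$, so $\nu_{\mathcal X}(S_f(\epsilon))\ge1/\big(j(j+1)M(2^{-j})\big)$. ∎

The class $\mathcal F_2$ contains all linear functions with unit gradient. Comparing support functions gives the following result, whose sharpness is item 2 of Theorem 2.

**Corollary 1.** *Under Assumption 1 with $k<d-1$, for every $\epsilon\in(0,1]$ there is $P\subseteq\mathcal X$ with*
$$|P|\le CA\,\epsilon^{-E_{d-1}},\qquad\operatorname{conv}\mathcal X\subseteq\operatorname{conv}P+\epsilon B.$$
*The order $\epsilon^{-E_{d-1}}$ is optimal. For curves of bounded length in $\mathbb R^d$, $d\ge3$, the optimal exponent is $1-2^{1-d}$.*

### 5.2 Sampling the Maximizers of Past Tasks

A common heuristic in hyperparameter optimization is to try configurations that were best on earlier tasks [11]. Because Theorem 3 allows arbitrary choices, it also covers this heuristic.

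**Theorem 4.** *Suppose Assumption 1 holds. Let $f$ be a random element of $\mathcal F_p$ with an arbitrary law, and let $\nu$ be the law of a measurably selected maximizer of $f$. If $X_1,\dots,X_T$ are drawn from $\nu$, independently of each other and of $f$, then for $\epsilon\in(0,1]$,*
$$\mathbb P\Big(\max_{i\le T}f(X_i)<f^*-\epsilon\Big)\le\frac{M(\epsilon)}{T+1}.$$

*Proof.* Let $(f_i,x_i)$, $1\le i\le T+1$, be independent copies of $f$ and its maximizer. Call $i$ *new* if no $x_j$ with $j<i$ lies in $S_{f_i}(\epsilon)$. The new indices form an initial part of a run of Algorithm 1, so there are at most $M(\epsilon)$ of them. By exchangeability, $\mathbb P(i\text{ is new})$ is nonincreasing in $i$. Hence $\mathbb P(T+1\text{ is new})\le M(\epsilon)/(T+1)$. ∎

For $k\ne d-1$, the error is thus $\mathcal O(T^{-1/\gamma})$ in probability, with no logarithmic factor. This matches Theorem 2 up to a constant.

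## 6 Conclusion

We determined the least scattering dimension that a choice of measure can guarantee for smooth objectives on $k$-dimensional subsets of $\mathbb R^d$. It equals $k/p$ in codimension at most one, and it approaches the Lipschitz exponent $k$ as $d/k$ grows. One range remains open: for non-integer $k<d-1$ with $p<2$, we prove the upper bound $\gamma$ but no matching lower bound.

## Appendix A: Omitted Proofs

*Proof of Lemma 1.* By induction from (2), the sequence $(a_j)$ is positive and nonincreasing, with $a_1\le1/2$. Consequently $a_{j-m}\le2a_j\le a_{j-m-1}$ for $j\ge1$. We claim that
$$k(1-a_i)+\sum_{j=i+1}^{i+m}(a_i-a_j)=E_{i+m}\qquad(i\ge-m).\tag{5}$$
Both sides vanish at $i=-m$. From $i-1$ to $i$, the left side increases by $\phi(a_{i-1}-a_i)+a_i-a_{i+m}$, which equals $a_{i+m}$ by (2). This proves (5).

(a) Replacing negative $b_j$ by $0$ and reordering, we may assume $b_1\ge\dots\ge b_n\ge0$. Put $D_l=\sum_{j=l+1}^n(b_j-a_j)$. Let $l\ge0$ be the least index with $D_l\le0$; it exists because $D_n=0$. Take $i=l-m$ and $\sigma=a_i\in\{a_0,\dots,a_n\}$. Let $l'$ be the number of $j\in\{1,\dots,l\}$ with $b_j>\sigma$. Then
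$$\begin{aligned}\sum_{j=1}^n\tau_\sigma(b_j)&\le\sum_{l'<j\le l}(\sigma-b_j)+\sum_{l<j\le n}b_j\\&=\sum_{l'<j\le l}(a_i-a_j)+E_n-E_l+2D_l-D_{l'}.\end{aligned}$$
The terms $a_i-a_j$ are nonpositive for $j\le i$ and nonnegative for $j>i$. So the last sum is at most $\sum_{i<j\le l}(a_i-a_j)$, which equals $E_l-k(1-\sigma)$ by (5). Also $2D_l-D_{l'}\le0$, since either $l'=l$ or $D_{l'}>0$. This proves (a).

(b) The $j$-th summand is constant on $[0,a_j]$ and convex on $[a_j,1]$. The left side is therefore constant on $[0,a_n]$ and convex on each $[a_{i+1},a_i]$, so it suffices to check $\sigma=a_i$ for $0\le i\le n$. We have $2a_j\ge a_i$ for $i<j\le i+m$, and $2a_j\le a_i$ for $j>i+m$. Hence the left side is at most
$$E_i+\sum_{j=i+1}^{i+m}(2a_j-a_i)=k(1-a_i),$$
where the equality is (5).

(c) We have $a_j=1/2$ for $1\le j\le m$, which settles the case $k\ge n$. If $k<n$, then $m+1\le n$ and $2a_{m+1}=(1-\phi)a_1+\phi\in(\phi,1)$. This gives $k/2<E_n<n/2$. Part (b) with $\sigma=0$ gives $E_n<E_{n+1}\le k$. ∎

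*Proof of Lemma 2.* (a) Let $t=\eta^{1-\sigma}$ with $\sigma\in[0,1]$. For $j\le n$, the $j$-th coordinate takes at most $2\eta^{-a_j}$ values, all in an interval of length $R_j$. These values are covered by at most $2\eta^{-\min\{a_j,(2a_j-\sigma)_+\}}$ intervals of length $t$. The last coordinate is a $\sqrt n$-Lipschitz function of the others. Lemma 1(b) now gives $N(K_\eta,t)\le C\eta^{-k(1-\sigma)}=Ct^{-k}$. For $t<\eta$, use $|K_\eta|\le2^n\eta^{-E_n}\le2^nt^{-k}$.

(b) Put $\Phi(u)=\frac12\sum_jR_ju_j^2$. At the point of $K_\eta$ indexed by $v$, the function $\psi_u$ equals $\Phi(u)-\frac12\sum_jR_j(u_j-v_j)^2$. Since $R_j\eta^{2a_j}=\eta$, we get $\max_{K_\eta}\psi_u\ge\Phi(u)-n\eta/2$.

Every $x\in\operatorname{conv}K_\eta$ satisfies $x_{n+1}\ge\frac12\sum_jx_j^2/R_j$, so
$$\psi_u(x)\le\Phi(u)-\tfrac12\sum_jR_j(u_j-x_j/R_j)^2.$$
The event in question therefore forces $|u_j-x_j/R_j|\le\sqrt{n+2}\,\eta^{a_j}$ for every $j$. This box has volume $C\eta^{E_n}$. ∎

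*Proof of Lemma 3.* Let $Q=[0,1]^n$ and $h=\max_i\ell_i$. The set
$$V_i=\{u\in Q:h(u)-\ell_i(u)\le2\eta\}$$
is compact and convex, and it contains a neighborhood of $u_i$ in $Q$. By John's theorem, there are a point $o_i$ and a symmetric positive definite matrix $W_i$ with
$$o_i+W_iB\subseteq V_i\subseteq o_i+nW_iB.$$
Define the dual ellipsoid $U_i=s_i+\frac\eta{2n}W_i^{-1}B$.

**Step 1: approximate monotonicity.** For $s\in U_i$, consider the affine function
$$\ell(u)=\ell_i(u)+\langle s-s_i,u-u_i\rangle-\eta,$$
whose gradient is $s$. Since $V_i-u_i\subseteq2nW_iB$, we have $|\langle s-s_i,u-u_i\rangle|\le\eta$ on $V_i$. Thus $\ell\ge h-4\eta$ on $V_i$.

We also have $\ell\le h$ on $Q$. To see this, let $\varphi=h-\ell_i\ge0$, take $u\in Q$, and put $t=\max\{1,\varphi(u)/\eta\}$. As $\varphi$ is convex and $\varphi(u_i)\le\eta$, the point $u_i+(u-u_i)/t$ lies in $V_i$. Hence $\langle s-s_i,u-u_i\rangle\le t\eta\le\varphi(u)+\eta$, which says $\ell(u)\le h(u)$.

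Now let $(s,u,s',u')\in U_i\times V_i\times U_j\times V_j$, and let $\ell,\ell'$ be the functions attached to $s,s'$. Then
$$\langle s-s',u-u'\rangle=(\ell-\ell')(u)+(\ell'-\ell)(u')\ge-8\eta.$$
So $\Psi(s,u,s',u')=\langle s-s',u-u'\rangle+8\eta$ is nonnegative on this product. It is affine in each of its four arguments separately.

**Step 2: disjointness at every scale.** We claim that for each $\lambda>0$, the ellipsoids
$$\mathcal E_i(\lambda)=s_i+\lambda o_i+\tfrac12\Big(\frac\eta{2n}W_i^{-1}+\lambda W_i\Big)B$$
are pairwise disjoint.

Suppose $\mathcal E_i(\lambda)$ meets $\mathcal E_j(\lambda)$ with $j<i$. Then $s+\lambda u=s'+\lambda u'$, where $s$ and $u$ lie in the concentric half-size copies of $U_i$ and $o_i+W_iB$, and likewise $s'$ and $u'$ for the index $j$. It follows that
$$\Psi(s,u,s',u')=8\eta-\lambda\|u-u'\|^2\le8\eta.$$

If an affine function is nonnegative on an ellipsoid, it is at least half its central value on the half-size copy. It is also at most $n+1=d$ times its central value on the $n$-fold copy. So replacing $s$ by $s_i$ multiplies $\Psi$ by at most $2$, and replacing $u$ by $u_i$ multiplies it by at most $2d$. Replacing the four arguments one at a time gives
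$$\Psi(s_i,u_i,s_j,u_j)\le(4d)^2\cdot8\eta=H\eta.$$
However, the hypotheses give
$$\langle s_i-s_j,u_i-u_j\rangle=(\ell_i-\ell_j)(u_i)+(\ell_j-\ell_i)(u_j)>(H-1)\eta,$$
so $\Psi(s_i,u_i,s_j,u_j)>H\eta$. This contradiction proves the claim.

**Step 3: choice of scale.** Fix $i$, and write the eigenvalues of $W_i$ as $\eta^{b_1},\dots,\eta^{b_n}$. Choose $\sigma$ by Lemma 1(a), and assign to $i$ the scale $\lambda=\eta^{1-\sigma}\in\{\lambda_0,\dots,\lambda_n\}$. The semi-axes of $\mathcal E_i(\lambda)$ are
$$\frac12\Big(\frac{\eta^{1-b_j}}{2n}+\lambda\eta^{b_j}\Big)\ge\frac\lambda{4n}\max\{\eta^{\sigma-b_j},\eta^{b_j}\}\ge\frac\lambda{4n}\eta^{\tau_\sigma(b_j)}.$$
Shrink each semi-axis to the last value, which is at most $\lambda$. The resulting ellipsoid lies within $(\sqrt n+1)\lambda$ of $s_i$. By the choice of $\sigma$, its volume is at least
$$c\lambda^n\eta^{E_n-k(1-\sigma)}=c\lambda^{n-k}\eta^{E_n}.$$

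The shrunken ellipsoids assigned to one scale $\lambda$ are disjoint by Step 2. They lie in the $(\sqrt n+1)\lambda$-neighborhood of $\{s_1,\dots,s_M\}$, whose volume is at most $C\lambda^nN(\{s_1,\dots,s_M\},\lambda)$. So there are at most $C\eta^{-E_n}\lambda^kN(\{s_1,\dots,s_M\},\lambda)$ of them. Summing over the scales proves the lemma. ∎

## Appendix B: Additional Note on Adaptivity

Theorem 2 concerns methods that return one of their non-adaptively chosen trial points. A single adaptive trial removes the excess $\gamma-k/p$. The argument uses the barycentric spanners of Awerbuch and Kleinberg [3].

**Proposition 2.** *Under Assumption 1, for every $r\in(0,1]$, at most $(d+1)Ar^{-k}$ fixed noiseless trials followed by one adaptive trial find a $2(d+2)r^p$-optimal point of any $f\in\mathcal F_p$.*

*Proof.* Cover $\mathcal X$ by at most $Ar^{-k}$ balls of radius $r$. For each ball, let $\mathcal X'$ be its intersection with $\mathcal X$. Evaluate $f$ at the vertices of a simplex that has vertices in $\mathcal X'$ and maximal volume within the affine hull of $\mathcal X'$. By maximality and Cramer's rule, all points of $\mathcal X'$ have barycentric coordinates in $[-1,1]$.

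On the ball, $f$ is within $r^p$ of an affine function. So the affine interpolant of the observed values is within $(d+2)r^p$ of $f$ on $\mathcal X'$. Use the last trial on a point where these interpolants, each on its own piece, attain their overall maximum. ∎

This method has error $\mathcal O(T^{-p/k})$. When $k<d-1$, it is polynomially faster in the worst case than random search from any measure, in all the cases covered by Theorem 2.
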